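# Covariance windup leaves the error of the adaptive Kalman filter bounded on finite training repertoires

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive Kalman filter learns a linear neural encoding model by treating its fixed parameters as a random walk. When a subject neglects a target, the covariance computed by the filter can grow without bound. We ask whether some order of the targets can make the actual error do the same. Our results concern filters whose initial and random-walk covariances are multiples of the identity. We first show that the estimate is exactly the mean of a least-mean-squares run that replays past observations along a random walk. From this identity we prove that, for a bounded repertoire of training states, the error covariance is bounded over all orders if and only if the repertoire is finite. The bound needs no excitation condition and does not depend on the learning rate. For finite repertoires we also bound the convergence time in terms of visit counts alone. Finally, for stationary ergodic orders on a finite repertoire, independent of the noise, we prove Hsieh and Shanechi's error formula to leading order in a small learning rate, provided a window of length $L$ is poorly excited with probability $o(L^{-1/2})$. This condition cannot be relaxed to $O(L^{-1/2})$, and it admits orders for which the filter's own covariance has unbounded mean.

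## Author summary

An adaptive filter keeps both an estimate and a measure of its own uncertainty. Guarantees for the estimate are usually obtained by controlling the uncertainty, which requires regular training. We show that regularity is not needed to keep the estimate bounded if the task uses finitely many states and all parameters share one learning rate. The uncertainty may then become arbitrarily large, while the error stays within a bound set by the initial error, the noise and the geometry of the task.

## Introduction

Closed-loop neurotechnologies often learn an encoding model with an adaptive Kalman filter (KF), whose learning rate is the variance of a random-walk prior on the parameters. Hsieh and Shanechi [1] derived approximate formulas for the error and the convergence time as functions of this rate. Their derivation treats periodic training, such as reaching to eight targets in counter-clockwise order. They extend it to other orders by assuming that the filter's prediction covariance has bounded steady-state moments.

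Merely reordering the same movements can violate this assumption. While a direction in parameter space goes unobserved, its computed variance grows linearly in time, an effect known as covariance windup. The next update is then close to an oblique projection, which can enlarge the error. It is natural to ask whether some order of the targets can compound these enlargements indefinitely.

Stability theory has mostly dealt with windup by excluding it. Deterministic results assume uniform detectability [2], and stochastic results assume conditional excitation or mixing [3, 4]. Cao and Schwartz [5] studied when the covariance stays bounded, and anti-windup methods modify the recursion to force this [6, 7]. More is known for orthogonal projections. Their orbits are bounded in any order when only finitely many hyperplanes or affine subspaces are used [8, 9], a result recently extended to polyhedra [10]. These theorems cover least-mean-squares (LMS) steps. They do not cover KF steps, which are oblique and depend on the entire history.

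Here we connect the two settings through an exact representation of the KF with isotropic prior covariances. For finitely many training states, it yields error and convergence bounds that hold in every order. We use them to replace the moment assumption of [1], at leading order in the learning rate, by a tail condition with a sharp exponent. We then show that the uniform error bound fails for bounded infinite repertoires and for random-walk covariances that switch shape. To our knowledge, these guarantees for the unmodified KF are new.

## Methods

We describe the filter, give the representation, and derive the bounds from it. All results are analytical, and their proofs are in Appendices A–E. Norms are Euclidean or operator norms, and a prime denotes transposition.

### The adaptive KF under an arbitrary training order

**Model and filter.** A continuous neural signal follows
$$y_t=v_t'\psi^*+z_t ,$$
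where $\psi^*\in\mathbb R^n$ is fixed and $n\ge2$. The regressor $v_t$ consists of a constant 1 followed by the encoded state. The *repertoire* $\mathcal V$ is the set of available regressors, and we assume that it spans $\mathbb R^n$. We also allow *pauses*, which are bins with no observation, written $v_t=0$. An *order* is any sequence in $\mathcal V\cup\{0\}$.

Fix $\psi_{0|0}$ and $S_{0|0}=s_0I$ with $s_0\ge0$. Given learning rates $s_t>0$ and assumed noise variances $Z_t>0$, the filter is
$$
\begin{aligned}
S_{t|t-1}&=S_{t-1|t-1}+s_tI, & K_t&=\frac{S_{t|t-1}v_t}{v_t'S_{t|t-1}v_t+Z_t},\\
S_{t|t}&=(I-K_tv_t')S_{t|t-1}, & \psi_{t|t}&=\psi_{t-1|t-1}+K_t(y_t-v_t'\psi_{t-1|t-1}).
\end{aligned}\tag{1}
$$
Put $\Phi_{t,k}=(I-K_tv_t')\cdots(I-K_{k+1}v_{k+1}')$, with $\Phi_{t,t}=I$. The error $g_t=\psi_{t|t}-\psi^*$ satisfies
$$g_t=\Phi_{t,0}g_0+\sum_{k=1}^t\Phi_{t,k}K_kz_k.\tag{2}$$

**The standard setting.** By this we mean that $s_t=s$ and $Z_t=Z$, that the noise is white with mean zero and variance $Z$, and that the order is independent of the noise. The actual error covariance given the order is then
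$$\Sigma_t=Z\sum_{k=1}^t\Phi_{t,k}K_kK_k'\Phi_{t,k}'.\tag{3}$$

**Geometry of a finite repertoire.** A *flat* is a subspace spanned by a subset of $\mathcal V$, including $\{0\}$. Let $\delta\in(0,1]$ be the minimum of $\operatorname{dist}(v,U)/\|v\|$ over flats $U$ and $v\in\mathcal V\setminus U$. This is the $\delta$-distance of [11]. Define
$$R_0=0,\qquad R_1=1,\qquad R_{k+1}=(R_k+1)/\delta\quad(k\ge1),$$
and let $R=R_n$. By induction, $R\le n\delta^{-(n-1)}$.

### The KF is the mean of a replayed LMS run

Fix $t$. Let $c_1=1/(s_0+s_1)$, let $c_k=1/s_k$ for $2\le k\le t$, and let $c_{t+1}=0$. With $\mu_k=1/(c_k+c_{k+1})$, associate with bin $k$ the normalized LMS step
$$L_k(\psi)=\psi+\frac{\mu_kv_k(y_k-v_k'\psi)}{Z_k+\mu_k\|v_k\|^2}.$$
Start a random walk at $k_0=t$. From $k$ it moves to $k-1$ with probability $\mu_kc_k$, and otherwise to $k+1$. Let $\tau$ be the time at which it reaches 0.

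**Theorem 1.** *For arbitrary regressors in $\mathbb R^n$ and arbitrary observations,*
$$\psi_{t|t}=\mathrm E_{\rm walk}\big[L_{k_0}\circ L_{k_1}\circ\cdots\circ L_{k_{\tau-1}}(\psi_{0|0})\big].\tag{4}$$
*Consequently, suppose a closed convex set contains $\psi_{0|0}$ and is mapped into itself by the orthogonal projection onto each observed hyperplane $\{\psi:v_k'\psi=y_k\}$, $k\le t$. Then it contains $\psi_{t|t}$.*

The matrices $S_{k|k}$ do not appear in (4), which is why the formula remains useful during windup.

### Error and convergence time in every order

To bound the error, we construct one convex set that is preserved by all the relevant projections (Appendix B).

**Theorem 2.** *Let $\mathcal V$ be finite. For every order, every noise sequence, and all positive $s_t$ and $Z_t$,*
$$\|g_t\|\le\|g_0\|+R\max_{k\le t}|z_k|,\qquad \|\Phi_{t,0}\|\le1,\qquad\|\Phi_{t,k}\|\le R.\tag{5}$$
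*In the standard setting, $\Sigma_t\preceq R^2ZI$ for every $t$ and every $s$.*

The bounds (5) hold path by path. They therefore apply in closed loop, where targets, learning rates and positive noise-variance estimates may depend on the data.

Convergence cannot be timed in bins, because a target may be neglected for arbitrarily long. We count visits instead. Call an interval of bins a *round* if some $n$ linearly independent regressors each occur in it at least
$$M=2\big\lceil\sqrt{Z/s}\,\big\rceil$$
times. Its length and internal order are unrestricted.

**Theorem 3.** *Let $\mathcal V$ be finite, $s_t\ge s>0$ and $Z_t\le Z$. If $(k,t]$ contains $N$ disjoint rounds, then*
$$\|\Phi_{t,k}\|\le R\left(1+\frac{\delta}{2nR}\right)^{-N}.$$
*Moreover, $\Phi_{t,0}\to0$ if and only if the regressors used infinitely often span $\mathbb R^n$.*

Thus the $s^{-1/2}$ scaling of the convergence time in [1] persists as an upper bound in every order, once time is measured in visits.

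### A bounded filter for discrete-valued spikes

Write $\eta_t=v_t'\phi_{t-1|t-1}$ for the predicted log spike count in a bin. Let $\bar\eta_t$ be its truncation to a fixed range $[\eta_-,\eta_+]$. The calibration in [1] already takes a firing-rate range as input. Linearizing the adaptive point process filter [12] at $\bar\eta_t$ gives
$$
\begin{aligned}
Q_{t|t}^{-1}&=(Q_{t-1|t-1}+rI)^{-1}+e^{\bar\eta_t}v_tv_t',\\
\phi_{t|t}&=\phi_{t-1|t-1}+Q_{t|t}v_t\big[N_t-e^{\bar\eta_t}(1+\eta_t-\bar\eta_t)\big].
\end{aligned}
$$
This is the usual update whenever $\eta_t$ is in range. It is also (1) with $Z_t=e^{-\bar\eta_t}$ and $y_t=\bar\eta_t+N_te^{-\bar\eta_t}-1$. For finite $\mathcal V$ and $Q_{0|0}$ a multiple of $I$, Theorem 2 with $\psi^*=0$ therefore gives
$$\|\phi_{t|t}\|\le\|\phi_{0|0}\|+R\big(1+\max|\eta_\pm|+e^{-\eta_-}\big)$$
for every binary spike train, every order and every $r>0$.

## Results

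### The calibration formula survives windup down to a sharp tail exponent

For a stationary order, let $H=\mathrm E[v_tv_t']/Z$. The error covariance predicted by Eq (7) of [1] equals $\tfrac12\sqrt s\,H^{-1/2}$ to leading order as $s\to0$. We measure lapses in training by
$$\pi_c(L)=\Pr\Big(\lambda_{\min}\Big(\sum_{k=1}^Lv_kv_k'\Big)<cL\Big).$$

**Theorem 4.** *In the standard setting, let $\mathcal V$ be finite and let the order be stationary and ergodic with $H\succ0$.*

*(a) Without further assumptions, $\limsup_{t\to\infty}\mathrm E\|g_t\|^2\to0$ as $s\to0$.*

*(b) If $\pi_c(L)=o(L^{-1/2})$ for some $c>0$, then, as $s\to0$,*
$$\limsup_{t\to\infty}\big\|\mathrm E[g_tg_t']-\tfrac12\sqrt s\,H^{-1/2}\big\|=o(\sqrt s).\tag{6}$$

*(c) For each $\alpha\in(0,1]$ there is a stationary ergodic order, with two regressors in $\mathbb R^2$ and no pauses, that has the following properties for some $c,c'>0$. It satisfies $\pi_c(L)=O(L^{-\alpha})$. For every $s$, $\mathrm E\|S_{t|t}\|\to\infty$. As $s\to0$,*
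$$\liminf_{t\to\infty}\mathrm E\|g_t\|^2\ge(1-o(1))\tfrac12\sqrt s\operatorname{tr}H^{-1/2}+c's^\alpha.$$

For $1/2<\alpha\le1$, the order in (c) violates the moment assumption of [1], yet the formula is correct to leading order. At $\alpha=1/2$ its leading constant is wrong. Below $1/2$, so is its power of $s$.

### Finiteness of the repertoire is necessary

**Theorem 5.** *Fix $s$ and $Z$ in the standard setting. If $\mathcal V$ is bounded and infinite, some deterministic order without pauses has $\sup_t\|\Sigma_t\|=\infty$.*

With Theorem 2, this shows that a bounded repertoire has bounded error covariance in all orders exactly when it is finite.

### An unfavorable order amplifies white noise exponentially in the dimension

Consider a task along $d=n-1\ge2$ axes, with a rest state and a slow and a fast speed on each axis:
$$\mathcal V_\varepsilon=\{e_0\}\cup\{e_0+\varepsilon e_k,\ e_0+e_k:1\le k\le d\},\qquad0<\varepsilon\le\tfrac14.$$
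Here $e_0,\dots,e_d$ is the standard basis.

**Theorem 6.** *This repertoire has $\varepsilon/(6\sqrt n)\le\delta\le\varepsilon$. For every $s$ and $Z$ in the standard setting, the supremum of $\|\Sigma_t\|$ over times and deterministic orders is at least*
$$4Z(2\varepsilon)^{-2d}\ \text{ with pauses},\qquad 9Z(3\varepsilon)^{-2(d-1)}\ \text{ without pauses}.$$
*Hence, when pauses are allowed, the power $\delta^{-2(n-1)}$ in the covariance bound of Theorem 2 is optimal.*

Normalized LMS without replay has no such amplification. A step with relaxation $\gamma\in[0,1]$ preserves the covariance bound $ZI$, because $(1-\gamma)^2+\gamma^2/\|v\|^2\le1$. The KF differs because the walk in (4) reuses each noise sample.

### The random-walk covariance must keep its shape

**Theorem 7.** *In (1), take $S_{0|0}=0$ and $Z_t=Z$, and replace $s_tI$ in each bin by one of two positive definite matrices $D_1,D_2$. The following are equivalent.*

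*(i) For every finite repertoire, $\|\Phi_{t,0}\|$ is bounded over all times, orders (pauses allowed) and switching sequences.*

*(ii) $D_1$ and $D_2$ are proportional.*

A common learning rate can thus be varied freely without losing boundedness. Varying the relative rates of different parameters can destroy the bound even with noiseless data.

## Discussion

On a finite repertoire, and with isotropic prior covariances, windup leaves the error of the adaptive KF bounded. The results of [2–4] cover more general regressors or dynamics, but their hypotheses also control the filter's covariance. Theorems 2–4 apply when that covariance is unbounded, and unlike [6, 7] they require no change to the filter.

Several ingredients are classical. The variational form of the filter is the flexible least squares cost [13], and solving a linear system by a random walk goes back to von Neumann and Ulam [14]. The KF is often described as LMS with a matrix step size [15], whereas (4) uses scalar steps that do not involve the covariance. The qualitative content of Lemma 1 below is the boundedness theorem of [8, 9], and its hierarchy of radii adapts a device of Graf from scattering theory [16]. The averaging step in Appendix D is standard [17]. What Theorem 2 adds to that step is control of the rare long lapses, which determine the exponent $1/2$.

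The results have limitations. The constant $R$ is a worst case and can be large. A periodic trajectory and all rearrangements of its trials share a finite repertoire, but noisy kinematics must first be rounded to a grid. The rounding error then enters $z_t$, where (5) still covers it. Without pauses and at constant $s$ and $Z$, we have placed the worst-case exponent of $1/\delta$ only between $2(n-2)$ and $2(n-1)$. For spikes, we prove boundedness only for the truncated filter.

## Supporting information

### Appendix A. Proof of Theorem 1

Regard all inputs as fixed numbers. Recursion (1) computes the posterior mean of $\theta_t$ in the Gaussian model with $\theta_0=\psi_{0|0}$, independent increments $\theta_k-\theta_{k-1}\sim N(0,I/c_k)$, and $y_k\sim N(v_k'\theta_k,Z_k)$. A Gaussian mean is also the mode. Hence $\psi_{t|t}$ is the last component of the minimizer $(\hat\theta_k)$ of
$$\sum_{k=1}^t\Big(c_k\|\theta_k-\theta_{k-1}\|^2+(y_k-v_k'\theta_k)^2/Z_k\Big).$$

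Put $m_k=\mu_k(c_k\hat\theta_{k-1}+c_{k+1}\hat\theta_{k+1})$. The stationarity equation at $k$ is
$$\hat\theta_k=m_k+\mu_kv_k(y_k-v_k'\hat\theta_k)/Z_k,$$
and its solution is $\hat\theta_k=L_k(m_k)$.

Since the $L_k$ are affine, the process $L_{k_0}\circ\cdots\circ L_{k_{j-1}}(\hat\theta_{k_j})$, stopped at $\tau$, is a martingale that starts at $\hat\theta_t$. Each $L_k$ is 1-Lipschitz, so the process is bounded by a constant times $1+\tau$. The walk is a finite absorbing chain, so $\mathrm E\tau<\infty$. Dominated convergence gives (4).

Finally, $L_k(\psi)$ lies between $\psi$ and its projection onto the $k$th hyperplane, and it equals $\psi$ in a pause. Every replay therefore stays in the given closed convex set, and so does the mean. ∎

### Appendix B. Proof of Theorem 2

**Lemma 1.** *The convex set*
$$B=\{b:\operatorname{dist}(b,U)^2\le R^2-R_{\dim U}^2\ \text{ for all flats }U\ne\mathbb R^n\}$$
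*contains the unit ball and lies in the ball of radius $R$. It is preserved by the projection onto $\{\psi:u'\psi=y\}$ whenever $u=v/\|v\|$, $v\in\mathcal V$ and $|y|\le1$.*

*Proof.* The inclusions follow from $R^2-R_{n-1}^2\ge1$ and from the constraint for $U=\{0\}$. We claim that every outward normal $x$ at a point $b\in B$ satisfies
$$(u'x)(u'b)\ge|u'x|.\tag{7}$$

The constraints are smooth and convex, and they are strict at 0. The normal cone is therefore generated by the vectors $x=b-\Pi_Ub$ for the active flats $U$, where $\Pi_U$ is orthogonal projection. Inequality (7) is preserved by nonnegative combinations, so it suffices to check one generator. If $u\in U$, both sides vanish.

Otherwise let $k=\dim U$ and write $u=\Pi_Uu+\sigma f$, where $f\perp U$ is a unit vector and $\sigma\ge\delta$. We have $\sigma R_{k+1}\ge R_k+1$; for $k=0$ this holds because $\sigma=1$.

Since $U$ is active and $\|b\|\le R$, we have $\|\Pi_Ub\|\le R_k$. The constraint for $U+\mathbb Ru$, which holds trivially if that space is $\mathbb R^n$, gives $(f'b)^2\ge R_{k+1}^2-R_k^2$. Thus
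$$(u'x)^2=\sigma^2(f'b)^2\ge(R_k+1)^2-\sigma^2R_k^2\ge\big(1+\sqrt{1-\sigma^2}\,R_k\big)^2.$$
On the other hand, $|u'b-u'x|=|u'\Pi_Ub|\le\sqrt{1-\sigma^2}\,R_k$. So $u'b$ has the sign of $u'x$ and has modulus at least 1. This proves (7).

Now follow the flow $\dot\psi=u(y-u'\psi)$, which converges to the projection of its starting point. Let $b$ be the point of $B$ nearest to $\psi$, and let $x=\psi-b$. By (7),
$$\big(\tfrac12\operatorname{dist}(\psi,B)^2\big)^{\textstyle\cdot}=(u'x)(y-u'b)-(u'x)^2\le0.$$
A flow that starts in $B$ therefore stays there. ∎

For the realized gains, $g_t$ is the output of (1) with initial value $g_0$ and observations $z_k$. Theorem 1 and Lemma 1 give $\|g_t\|\le R$ whenever $\|g_0\|\le1$ and $|z_k|\le\|v_k\|$. Maximizing $e'g_t$ in (2) over these inputs yields, for every vector $e$,
$$\|\Phi_{t,0}'e\|+\sum_{k=1}^t\|v_k\|\,|e'\Phi_{t,k}K_k|\le R\|e\|.\tag{8}$$

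The $k$th summand equals $\|\Phi_{t,k}'e-\Phi_{t,k-1}'e\|$, so $\|\Phi_{t,k}\|\le R$. When $z=0$, the projections preserve every ball centered at 0, so Theorem 1 gives $\|\Phi_{t,0}\|\le1$.

Finally, $\|v_k\|\ge1$ whenever $K_k\ne0$, so $\sum_k|e'\Phi_{t,k}K_k|\le R\|e\|$. Substitution in (2) and (3) gives the remaining claims. ∎

### Appendix C. Proof of Theorem 3

Fix $t$ and a vector $e$. Define
$$p_j=\Phi_{t,j}'e,\qquad x_j=S_{j|j}p_j,\qquad A_j=\|p_0\|+\sum_{i=1}^j\|p_i-p_{i-1}\|.$$
The identities $S_{j|j}=S_{j|j-1}(I-v_jK_j')$ and $K_j=S_{j|j}v_j/Z_j$ give
$$x_j-x_{j-1}=s_jp_{j-1},\qquad p_j-p_{j-1}=v_jv_j'x_j/Z_j.\tag{9}$$
Applying (8) at time $j$ to the vector $p_j$ gives $\|p_j\|\le A_j\le R\|p_j\|$.

Let $(a,b]$ be a round, and put $\kappa=\delta\|p_a\|/(2n)$. We claim that $A_b-A_a\ge\kappa$.

Normalize the $n$ regressors that define the round. The vectors of their dual basis have norm at most $1/\delta$. One of the normalized regressors, say $u$, therefore satisfies $|u'p_a|\ge2\kappa$.

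Suppose that $A_b-A_a<\kappa$. Then $u'p_j$ keeps its sign and has modulus at least $\kappa$ for $a\le j\le b$. By (9), $u'x_j$ is monotone, with steps of size at least $s\kappa$. Take $M$ visits to this regressor and pair the $i$th with the $(i+M/2)$th. Within each pair, the two values of $|u'x_j|$ sum to at least $s\kappa M/2$. The second identity in (9) now gives
$$A_b-A_a\ge\frac{s\kappa M^2}{4Z}\ge\kappa,$$
a contradiction.

Hence $A_b\ge(1+\delta/(2nR))A_a$ in every round. The stated bound follows because $A_j$ is nondecreasing, $\|p_k\|\le A_k$ and $A_t\le R\|e\|$.

If the regressors used infinitely often span $\mathbb R^n$, there are infinitely many disjoint rounds, so $\Phi_{t,0}\to0$. Otherwise there are $k$ and $f\ne0$ with $\Phi_{t,k}f=f$ for all $t\ge k$. Since $v_j'K_j<1$, the matrix $\Phi_{k,0}$ is invertible, and so $\Phi_{t,0}\not\to0$. ∎

### Appendix D. Proof of Theorem 4

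We first record the effect of dwelling on one regressor.

**Lemma 2.** *Let $s_t=s$ and $Z_t=Z$. Suppose $h\in\mathcal V\cup\{0\}$ is used in the $L$ bins after time $a$, and let $\Pi$ be the orthogonal projection onto $h^\perp$. Then*
$$S_{a+L|a+L}=Ls\Pi+\tilde S,\qquad\tilde S\succeq0,\qquad\|\tilde S\|\le\|S_{a|a}\|+Z.$$
*If the next regressor $v$ has $\Pi v\neq0$, its gain tends to $\Pi v/\|\Pi v\|^2$ as $L\to\infty$, uniformly for bounded $S_{a|a}$.*

*Proof.* Since $\Pi h=0$, adding a multiple of $\Pi$ commutes with the measurement update. So $\tilde S$ follows the covariance recursion with $s(I-\Pi)$ in place of $sI$. Its block $\Pi\tilde S\Pi$ never increases, and $h'\tilde Sh\le Z$ after each update. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. The limit of the gain follows from (1). ∎

**Step 1: the initial error.** By ergodicity, the regressors used infinitely often span $\mathbb R^n$ almost surely. Theorems 2 and 3 then give $\mathrm E\|\Phi_{t,0}g_0\|^2\to0$. It remains to study $\mathrm E\Sigma_t$.

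We have
$$\Sigma_t=(I-K_tv_t')\Sigma_{t-1}(I-K_tv_t')'+ZK_tK_t'.$$
The same map takes $S_{t|t-1}$ to $S_{t|t}$. By induction, $\Sigma_t\preceq S_{t|t}$.

**Step 2: a tail bound.** Fix $c$ with $\pi_c(L)\to0$. Such a $c$ exists by ergodicity, and in part (b) we take the given one.

In the Gaussian model of Appendix A, $S_{t|t}$ is the smallest error covariance of any estimator of $\theta_t$. Let $G=\sum v_kv_k'$ over the last $L$ bins, and let $G_j$ run over its proper initial partial sums. When $G\succeq cLI$, ordinary least squares on these bins has error covariance
$$ZG^{-1}+s\sum_jG^{-1}G_j^2G^{-1}.$$
Hence $\|S_{t|t}\|\le C(1/L+sL)$ on that event, where $C$ depends only on $c$, $Z$ and $\mathcal V$.

For $s\le1$ and $w\ge4C$, take $L=\lfloor w/(2C\sqrt s)\rfloor\ge s^{-1/2}$. For all $t\ge L$,
$$\Pr\big(\|S_{t|t}\|>w\sqrt s\big)\le\pi_c\big(\lfloor w/(2C\sqrt s)\rfloor\big).\tag{10}$$

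**Step 3: averaging.** Put $P_k=S_{k|k}/\sqrt s$, $X_k=\Sigma_k/\sqrt s$ and $H_k=v_kv_k'/Z$. Fix $T$ and consider the last $\lfloor T/\sqrt s\rfloor$ bins up to time $t$.

By (10), with probability tending to 1 as $s\to0$, uniformly in large $t$, this window starts with $0\preceq X\preceq P\preceq4CI$. Both matrices then stay below $(4C+T)I$, and their increments are
$$\sqrt s\,(I-PH_kP)+O(s),\qquad\sqrt s\,(PH_kP-PH_kX-XH_kP)+O(s).$$
In particular, their total variation over the window is bounded uniformly in $s$. By summation by parts, replacing $H_k$ by $H$ changes the partial sums of these increments by at most a constant times
$$\sqrt s\,\max_m\Big\|\sum_{k\le m}(H_k-H)\Big\|,$$
where the sums start at the beginning of the window. This tends to 0 in probability by the ergodic theorem, and its law does not depend on $t$. By Gronwall's inequality, $(P_t,X_t)$ therefore approaches the time-$T$ solution, from the same starting point, of
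$$\dot P=I-PHP,\qquad\dot X=PHP-PHX-XHP.$$

The Riccati flow preserves the matrix order. Its solutions from $0$ and $4CI$ commute with $H$ and tend to $H^{-1/2}$. Thus $P\to H^{-1/2}$ uniformly over our starting points. The equation for $X$ is linear, and its coefficients converge uniformly to those of the stable equation $\dot X=I-H^{1/2}X-XH^{1/2}$. Hence $X\to\frac12H^{-1/2}$ uniformly as well. Taking $T$ large shows that, for every $\eta>0$,
$$\lim_{s\to0}\limsup_{t\to\infty}\Pr\big(\|X_t-\tfrac12H^{-1/2}\|>\eta\big)=0.\tag{11}$$

**Step 4: parts (a) and (b).** Theorem 2 gives $\|\Sigma_t\|\le R^2Z$. With (11), this proves (a).

The same bound truncates the tail integral of $X_t$. Under the hypothesis of (b), inequality (10) gives, for large $t$,
$$\mathrm E\big(\|X_t\|-4C\big)_+\le o(1)\int_{0}^{R^2Z/\sqrt s}\Big(\frac{\sqrt s}{w}\Big)^{1/2}dw=o(1)\cdot2R\sqrt Z.$$
So (11) also holds in mean, which proves (6).

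**Step 5: part (c).** Let $u=(1,0)'$ and $v=(1,1)'$. Concatenate independent blocks $u^Nvu^Nv^N$, where powers denote repetition and $\Pr(N=k)\propto k^{-2-\alpha}$ for $k\ge1$. The mean block length is finite. Take the stationary version, which is ergodic.

The block covering a given bin has $N\ge L$ with probability of order $L^{-\alpha}$. If the blocks covering both ends of a window of length $L$ have length at most $L/4$, complete blocks fill at least half of the window. Each of $u$ and $v$ then occurs at least $L/6$ times. Hence $\pi_c(L)=O(L^{-\alpha})$ for small $c$.

The elapsed length of the current run of $u$ exceeds $L$ with probability at least a constant times $L^{-\alpha}$, so its mean is infinite. Lemma 2 gives $\mathrm E\|S_{t|t}\|\to\infty$.

Let $F$ be the event that $t$ lies in the second $u$-run of a block that began after time 0 and has $N\ge1/s$. As $t\to\infty$, $\Pr(F)$ tends to a number of order $s^\alpha$.

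On $F$, let $k$ be the time of the isolated $v$, and write $S=S_{k|k-1}$ with indices 0 and 1. Lemma 2 gives $S_{11}\ge1$. Estimating the baseline by the mean of the preceding $\lceil s^{-1/2}\rceil$ observations, as in Step 2, gives $S_{00}=O(\sqrt s)$. Since $|S_{01}|\le\sqrt{S_{00}}\,S_{11}$,
$$K_k=\frac{S_{11}}{S_{11}+Z}\,e_1+o(1)$$
uniformly on $F$.

The matrix $\Phi_{t,k}$ fixes $e_1$ and has norm at most $R$. By (3), $\operatorname{tr}\Sigma_t\ge Z/(2(1+Z)^2)$ on $F$ for small $s$. Since $\Pr(F)\to0$ with $s$, (11) shows that the complement of $F$ contributes at least $(1-o(1))\frac12\sqrt s\operatorname{tr}H^{-1/2}$ to $\mathrm E\operatorname{tr}\Sigma_t$. Adding the two contributions proves (c). ∎

### Appendix E. Proofs of Theorems 5–7

**Theorem 5.** For each $j$, choose distinct $h,v\in\mathcal V$ with $\|h-v\|\le1/j$. Both have first coordinate 1, so they are not parallel, and $0<\|\Pi v\|\le1/j$. By Lemma 2, from any covariance, a long enough dwell on $h$ followed by $v$ produces a gain of norm at least $j/2$. Concatenate these segments and use $\Sigma_t\succeq ZK_tK_t'$. ∎

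**Theorem 6.** *The value of $\delta$.* The pair $e_0,\ e_0+\varepsilon e_1$ shows that $\delta\le\varepsilon$.

A basis drawn from $\mathcal V_\varepsilon$ has one vector for each axis, together with either $e_0$ or a second vector for one axis. If $|v'\psi|\le1$ on this basis, then $|\psi_0|\le(1+\varepsilon)/(1-\varepsilon)\le3$, and hence $|\psi_k|\le4/\varepsilon$. The dual basis vectors therefore have norm at most $4\sqrt n/\varepsilon$. Every independent subset extends to such a basis, and $\|v\|\le\sqrt2$. This gives $\delta\ge\varepsilon/(6\sqrt n)$.

*The order.* With pauses, set $(h,m,\beta)=(0,d,2)$. Without pauses, set $(h,m,\beta)=(e_0+e_d,d-1,3)$. Use $e_0$ for $L_0$ bins and then $h$ once. For $k=1,\dots,m-1$, use:

1. the slow regressor $e_0+\varepsilon e_k$ once;
2. the regressor $h$ for $L_k$ bins;
3. the fast regressor $e_0+e_k$ once.

Finish with the slow regressor $e_0+\varepsilon e_m$.

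*The gains.* Let $I_k=\operatorname{span}(e_0,h,e_1,\dots,e_k)$. Before slow step $k$, the covariance is block diagonal for $I_{k-1}\oplus I_{k-1}^\perp$. Its second block is $\Lambda I$ with $\Lambda\ge L_0s$.

The first block is bounded independently of $L_0$, with a bound that depends on $L_1,\dots,L_{k-1}$. This follows by induction. An update with $v$ leaves $v'Sv\le Z$ and increases no variance, and each prediction adds only $sI$. The same argument bounds the block on $I_k$ just after slow step $k$.

It follows that the gain at slow step $k$ tends to $e_k/\varepsilon$ as $L_0\to\infty$. By Lemma 2 applied within $I_k$, the gain at fast step $k$ tends to $\Pi v/\|\Pi v\|^2$ as $L_k\to\infty$, uniformly in $L_0$, where $v=e_0+e_k$. The baseline component of this limit is $1/\beta$. Choosing $L_1,\dots,L_{m-1}$ in turn, and $L_0$ last, makes all $2m-1$ gains as close to their limits as we wish.

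*The response.* Follow a unit noise sample at the first slow step, using the limiting gains. These gains are orthogonal to $h$, so the dwells leave the response unchanged.

The response starts at $e_1/\varepsilon$, and the first fast step makes its baseline component $\xi=-1/(\beta\varepsilon)$. Each later slow step sets coordinate $k$ to $-\xi/\varepsilon$. The fast step that follows multiplies $\xi$ by
$$1-\frac1\beta+\frac1{\beta\varepsilon}\ge\frac1{\beta\varepsilon}.$$
The final response therefore has norm at least $\beta(\beta\varepsilon)^{-m}$.

The actual response differs from this one by $2m-1$ terms. Each is a gain error, multiplied by a scalar that does not depend on the dwell lengths and by a transition matrix of norm at most $R$. The difference can thus be made arbitrarily small, and (3) gives both bounds. ∎

**Theorem 7.** If the matrices are proportional, the substitution $\psi\mapsto D_1^{-1/2}\psi$ reduces the filter to (1). Theorem 1, applied to balls, gives $\|D_1^{-1/2}\Phi_{t,0}D_1^{1/2}\|\le1$.

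Otherwise, put $G_i(v)=D_iv/(v'D_iv)$. Some $v$ with first coordinate 1 has $G_1(v)\neq G_2(v)$. If not, $D_2^{-1}D_1$ would have an open set of eigenvectors and would be scalar.

The difference $G_1(v)-G_2(v)$ is orthogonal to $v$, so it is not a multiple of $e_0$. Choose $f\perp e_0$ with $f'(G_1(v)-G_2(v))>0$, and let $w=v+\eta f$. Consider
$$T=(I-G_2(w)w')(I-G_1(v)v').$$
This matrix fixes $\{v,w\}^\perp$ and annihilates $G_1(v)$. Its trace shows that the remaining eigenvalue is
$$\big(w'G_1(v)\big)\big(v'G_2(w)\big)=1+\eta f'\big(G_1(v)-G_2(v)\big)+O(\eta^2),$$
which exceeds 1 for small $\eta>0$.

Take any finite repertoire containing $v$ and $w$. From any covariance, a long pause under $D_i$ brings the gain for the next regressor arbitrarily close to $G_i$ of that regressor. Alternating $(D_1,v)$ and $(D_2,w)$ therefore brings $\Phi_{t,0}$ arbitrarily close to any power of $T$. These powers are unbounded. ∎

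## References

1. Hsieh H-L, Shanechi MM. Optimizing the learning rate for adaptive estimation of neural encoding models. PLoS Comput Biol. 2018;14(5):e1006168.
2. Anderson BDO, Moore JB. Detectability and stabilizability of time-varying discrete-time linear systems. SIAM J Control Optim. 1981;19:20–32.
3. Guo L. Estimating time-varying parameters by the Kalman filter based algorithm: stability and convergence. IEEE Trans Autom Control. 1990;35:141–147.
4. Guo L, Ljung L. Performance analysis of general tracking algorithms. IEEE Trans Autom Control. 1995;40:1388–1402.
5. Cao L, Schwartz HM. Analysis of the Kalman filter based estimation algorithm: an orthogonal decomposition approach. Automatica. 2004;40:5–19.
6. Stenlund B, Gustafsson F. Avoiding windup in recursive parameter estimation. IFAC World Congress; 2002.
7. Lai B, Bernstein DS. Exponential resetting and cyclic resetting recursive least squares. IEEE Control Syst Lett. 2023;7.
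8. Aharoni R, Duchet P, Wajnryb B. Successive projections on hyperplanes. J Math Anal Appl. 1984;103:134–138.
9. Meshulam R. On products of projections. Discrete Math. 1996;154:307–310.
10. Bauschke HH, Tung TT. On a result by Meshulam. arXiv:2506.22553.
11. Brunsch T, Röglin H. Finding short paths on polytopes by the shadow vertex algorithm. ICALP; 2013.
12. Eden UT, Frank LM, Barbieri R, Solo V, Brown EN. Dynamic analysis of neural encoding by point process adaptive filtering. Neural Comput. 2004;16:971–998.
13. Kalaba R, Tesfatsion L. Time-varying linear regression via flexible least squares. Comput Math Appl. 1989;17:1215–1245.
14. Forsythe GE, Leibler RA. Matrix inversion by a Monte Carlo method. Math Tables Other Aids Comput. 1950;4:127–129.
15. Mandic DP, Kanna S, Constantinides AG. On the intrinsic relationship between the least mean square and Kalman filters. IEEE Signal Process Mag. 2015;32(6):117–122.
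16. Graf GM. Asymptotic completeness for N-body short-range quantum systems: a new proof. Commun Math Phys. 1990;132:73–101.
17. Solo V, Kong X. Adaptive Signal Processing Algorithms: Stability and Performance. Prentice Hall; 1995.
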